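\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Random-effects meta-analysis of odds ratios from small studies:\\ A Mantel--Haenszel approach and the limit of bias removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized linear mixed models are used in meta-analysis to remove a bias that originates in small studies and survives pooling. This study asks how far that bias can be removed for odds ratios, when the study effects are normal and the baseline risks follow no specified distribution. We first show that, with bounded study sizes and positive heterogeneity, no estimator of the mean log odds ratio is consistent. We then construct a random-effects Mantel--Haenszel estimator. For a bounded mean effect and between-study variance, the part of its error that does not decrease with the number of studies $K$ is geometrically small in the number of patients per arm, uniformly over all baseline risks. Its Wald interval is asymptotically valid with an expected number of events of order one per study, provided that heterogeneity is positive, risks and weights are comparable across studies, and arm sizes grow faster than $\log K$. Finally, we determine the minimax rate under the usual $0/1$ treatment coding, for baselines and parameters in compact ranges and heterogeneity bounded away from zero. With $n$ patients per arm, the minimax error is bounded above and below by multiples of $K^{-1/2}+\exp(-cn^2\log n)$, with different constants $c$ in the two bounds. In this setting, arm sizes of order $(\log K/\log\log K)^{1/2}$ are necessary and sufficient for root-$K$ estimation.
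\end{abstract}

\noindent\textbf{Keywords:} generalized linear mixed model, incidental parameters, Mantel--Haenszel estimator, meta-analysis, minimax rate, rare events.

\section{Introduction}
A log odds ratio estimated from a small study, or from a study with few events, is biased, and pooling many such estimates does not average the bias away \citep{bhaumik}. Hanada and Sugimoto \citep[Proposition~1]{hs} showed that a persistent bias of this kind drives the coverage of the normal--normal interval to zero as the number of studies $K$ increases. They distinguished two causes of undercoverage. For few studies they proposed a Bartlett correction (see also \citep{michael} for the Gaussian case), and for small studies they proposed the likelihood of a generalized linear mixed model (GLMM). The objective of this study is to determine how far the second cause can be removed, by a GLMM or by any other method, in comparative trials with binary outcomes.

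The consistency argument of \citep{hs} applies to models with finitely many parameters. Each comparative trial, however, has its own baseline risk. The binomial example in \citep{hs} in effect assigns a normal distribution to the baselines, whereas a stratified analysis leaves them unrestricted. Without heterogeneity, the stratified problem has a classical solution: the Mantel--Haenszel estimator \citep{mh} is consistent as $K\to\infty$ even if every table is small \citep{breslow}. With heterogeneity, the available methods include GLMMs with fixed or random intercepts \citep{turner,jackson}, the hypergeometric--normal likelihood \citep{stijnen}, and corrected averages of log odds ratios \citep{bhaumik}. They have been compared mainly by simulation, and biases have been reported for several of them \citep{jackson,bk18}. A Mantel--Haenszel estimator has also been adapted to the beta-binomial model \citep{bk17}, which has a different target parameter. For the standard binomial--normal model, we know of no result that says whether consistency with small tables is possible.

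This is an incidental parameter problem, and the closest theory concerns panel data. Exact moment conditions that are free of the incidental parameters exist in some models \citep{bonhomme}, and point identification fails in others \citep{chamberlain}. Approximate moment conditions \citep{dw} and higher-order orthogonalization \citep{bjw} aim at a bias of order a fixed power of $1/n$, where $n$ is the stratum size. Geometric rates in $n$ have been obtained for average effects, both for identified sets \citep{cfhn} and, under analyticity assumptions, for the bias of estimators \citep{beyhum}. To be negligible relative to $K^{-1/2}$, a polynomial bias requires $n$ to grow like a power of $K$, and a geometric bias requires $n$ to grow like $\log K$. Non-identification from binomial reports is also shown in \citep{records}, in models where the distribution of the random effect may be perturbed. In the present study the random effect is exactly normal.

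We obtain three results. First, no estimator of the mean log odds ratio is consistent when study sizes are bounded and heterogeneity is positive (Theorem~\ref{th-id}). Second, the Mantel--Haenszel estimator nevertheless has a random-effects version (Theorem~\ref{th-mh}). For bounded parameters, its persistent error is geometrically small in the number of \emph{patients} per arm, however rare the events are. Third, under the $0/1$ treatment coding, with compact ranges for the baselines and parameters and with heterogeneity bounded away from zero, the smallest achievable persistent error has exponent of exact order $n^2\log n$ (Theorem~\ref{th-minimax}). It is achieved together with a sampling error of order $K^{-1/2}$. Root-$K$ estimation is therefore possible with studies much smaller than a geometric bias would allow.

Section~\ref{sec-model} presents the model and the impossibility result. Section~\ref{sec-mh} develops the estimator and its confidence interval, and Section~\ref{sec-minimax} gives the minimax rate. Section~\ref{sec-conclusion} discusses the scope of the results. All proofs are collected in the Appendix.

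\section{Meta-analysis of odds ratios under the generalized linear mixed model}
\label{sec-model}

\subsection{Model with unrestricted baseline risks}
Study $k=1,\dots,K$ reports $Y_{kz}$ events among $n_{kz}$ patients in the control arm ($z=0$) and the treatment arm ($z=1$). The studies are independent. Given a random effect $V_k\sim N(0,\tau^2)$, the two arms are independent and
\begin{align}
\label{eq-model}
Y_{kz}\sim\Bin(n_{kz},p_{kz}),\qquad
\mathrm{logit}(p_{kz})=\gamma_k+(z-\omega)\theta_k,\qquad \theta_k=\beta+V_k .
\end{align}
The mean log odds ratio $\beta$ is the parameter of interest, and the baselines $\gamma_k$ are unknown real numbers. The known constant $\omega\in[0,1]$ divides the heterogeneity between the arms \citep{liwang}. The $0/1$ coding $\omega=0$ and the symmetric coding $\omega=1/2$ are the two shared random-effect specifications mentioned in \citep[Section~5.1]{hs}. The model fitted there, with independent effects in the two arms, is the case $\omega=1/2$ with normal baselines of variance $\tau^2/4$.

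We write $\vartheta=(\beta,\tau^2)$, $p(x)=1/(1+e^{-x})$ and $q(x)=1-p(x)$. The pair $(\vartheta,G)$ denotes the model in which the baselines are drawn independently from a distribution $G$, independently of the random effects.

\subsection{Identification with bounded study sizes}
Even infinitely many small tables do not determine the mean effect.

\begin{theorem}
\label{th-id}
Let $n\ge1$, $\omega\in[0,1]$ and $\tau>0$. If $\omega=1/2$, assume that $2\beta/\tau^2$ is not an integer. Let $G$ be a distribution on $\mathbb R$ whose support has an accumulation point. Then, for every $\vartheta'$ in a neighborhood of $\vartheta$, there is a distribution $G'$ with $1/2\le dG'/dG\le3/2$ such that $(\vartheta,G)$ and $(\vartheta',G')$ give the same distribution to every table with arm sizes at most $n$.

Consequently, if the arm sizes are bounded and $\Gamma$ is a nondegenerate interval, no estimator of $\beta$ is consistent for all $\beta$ and all baseline sequences in $\Gamma$. This holds for every $\omega\in[0,1]$, even if $\tau>0$ is known.
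\end{theorem}

Appendix~\ref{ap-id} contains the proof. The theorem applies in particular to the hypergeometric--normal estimator. Conditioning on the total number of events removes the baseline for a given $\theta_k$, but it also changes the distribution of $\theta_k$ in a way that depends on the baseline. Taking $G$ normal shows that the consistency of a random-intercept GLMM rests on an assumption that the tables cannot fully verify.

For $\omega\ne1/2$ the theorem covers $\beta=0$, so even the sign of a small effect is not identified. For $\omega=1/2$ some exception is unavoidable. Indeed, $p(\gamma+\theta/2)-p(\gamma-\theta/2)$ is odd and increasing in $\theta$, so the expected risk difference always has the sign of $\beta$.

\section{Random-effects Mantel--Haenszel estimation}
\label{sec-mh}

\subsection{Identities that are free of the baseline risks}
The Mantel--Haenszel estimator compares the probabilities of the two kinds of discordant pairs. We use these probabilities and their products. Let $(a,b)$ range over $(1,0)$, $(0,1)$, $(2,0)$, $(1,1)$ and $(0,2)$, and put
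\[
r=a+b,\qquad j=(a-b)/2 .
\]
With $p_z=p\{\gamma+(z-\omega)\theta\}$ and $q_z=1-p_z$, define
\[
f(\gamma,\theta)=p_0q_0p_1q_1,\qquad
\Psi_{ab}(\gamma,\theta)=(p_1q_0)^a(p_0q_1)^b=e^{j\theta}f(\gamma,\theta)^{r/2}.
\]
Multiplying the density of $\theta_k$ by $e^{j\theta}$ moves its mean by $j\tau^2$. We offset this movement by using a trial value $u\ge0$ of $\tau^2$. For nonrandom weights $w_k>0$, let
\begin{align*}
\Sigma_{ab}(u)&=\sum_{k}w_kE\,\Psi_{ab}(\gamma_k,\theta_k-ju),&
\Lambda_r(s)&=\log\sum_kw_kE\,f(\gamma_k,\theta_k+s)^{r/2},\\
B(u)&=\log\frac{\Sigma_{10}(u)}{\Sigma_{01}(u)},&
D(u)&=u+\log\frac{\Sigma_{20}(u)\Sigma_{02}(u)}{\Sigma_{11}(u)^2}.
\end{align*}

\begin{lemma}
\label{lem-identity}
Let $\omega\in[0,1]$, $\tau\ge0$ and $\delta=\tau^2-u$. For all real baselines and all positive weights, which may differ between $r=1$ and $r=2$,
\begin{gather}
\label{eq-tilt}
\log\Sigma_{ab}(u)=j\beta+j^2(\tau^2/2-u)+\Lambda_r(j\delta),\\
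\label{eq-BD}
|B(u)-\beta|\le\frac{|\delta|}2,\qquad
\delta-\frac{\delta^2}{2+\tau^2}\le D(u)\le\delta+\delta^2 .
\end{gather}
In particular, $\tau^2$ is the smallest nonnegative zero of $D$, and $\beta=B(\tau^2)$.
\end{lemma}

The proof appears in Appendix~\ref{ap-identity}. The Gaussian shift behind \eqref{eq-tilt} also underlies the recursion of Pirjol \citep{pirjol} for the logistic-normal integral. The ordinary Mantel--Haenszel estimator targets $B(0)$, which tends to $\beta+(1/2-\omega)\tau^2$ as the events become rare. Evaluating $B$ at $\tau^2$ removes this error exactly.

\subsection{Estimation using thinned tables}
To use Lemma~\ref{lem-identity}, we must estimate probabilities whose logits have been shifted. Sampling patients according to their outcomes produces such a shift, as in case--control studies \citep{pp} and in the two-coin algorithm of \citep{glr}.

Let $y_{(a)}=y(y-1)\cdots(y-a+1)$. For any integers $a,b\ge0$ with $a+b\le n$, the statistic
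\[
U_{ab}(y;n)=y_{(a)}(n-y)_{(b)}/n_{(a+b)}\in[0,1]
\]
is unbiased for $p^a(1-p)^b$ under $\Bin(n,p)$. In an arm with $y$ events among $n$ patients, independently retain each event with probability $\lambda_1=\min(1,e^s)$ and each non-event with probability $\lambda_0=\min(1,e^{-s})$. Evaluate $U_{ab}$ on the retained patients, with value zero if fewer than $r$ remain. Let $h_{ab}(y;n,s)$ be the expectation of the result over the thinning. It is a nonrandom function, given explicitly in Appendix~\ref{ap-calc}.

If $Y\sim\Bin\{n,p(x)\}$, then, given their number, the retained patients have independent outcomes with logit $x+s$. Each patient is dropped with probability at most $1-e^{-|s|}$. Hence
\begin{align}
\label{eq-thin}
E\,h_{ab}(Y;n,s)=(1-\varepsilon)\,p(x+s)^aq(x+s)^b,\qquad
0\le\varepsilon\le n(1-e^{-|s|})^{n-1},
\end{align}
where $\varepsilon$ is the probability that fewer than $r$ patients remain. The error is relative, and its bound does not involve the event rate.

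For study $k$, put
\[
X_{k,ab}(u)=h_{ab}\{Y_{k1};n_{k1},-(1-\omega)ju\}\;h_{ba}(Y_{k0};n_{k0},\omega ju),
\qquad S_{ab}(u)=\sum_kw_kX_{k,ab}(u).
\]
The \emph{random-effects Mantel--Haenszel estimator} is
\begin{align}
\label{eq-est}
\hat\tau^2=\inf\{u\ge0:e^uS_{20}(u)S_{02}(u)\le S_{11}(u)^2\},\qquad
\hat\beta=\log\frac{S_{10}(\hat\tau^2)}{S_{01}(\hat\tau^2)},
\end{align}
where an undefined or infinite value is replaced by zero. It requires a one-dimensional search and no continuity correction. If $w_k=n_{k0}n_{k1}/(n_{k0}+n_{k1})$ and $\hat\tau^2=0$, then $e^{\hat\beta}$ is the classical Mantel--Haenszel odds ratio. As an illustration, take $\omega=1/2$, $\tau^2=1$ and 15 patients per arm. By \eqref{eq-thin}, each $S_{ab}(\tau^2)$ has relative bias below $10^{-4}$, whatever the baseline risks are.

\subsection{Error bound and interval estimation}
Let $v_k=p(\gamma_k)q(\gamma_k)$, $n_k=\min(n_{k0},n_{k1})$ and $n=\min_kn_k$. Define the effective number of studies by
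\[
K_*=\min_{r=1,2}\frac{(\sum_kw_kv_k^r)^2}{\sum_kw_k^2v_k^r(v_k+1/n_k)^r}.
\]
For equal weights, risks and sizes, $K_*=K\{nv/(1+nv)\}^2$. For the standard error, let $\hat B=\log(S_{10}/S_{01})$ and $\hat e_{k,ab}=w_kX_{k,ab}(\hat\tau^2)/S_{ab}(\hat\tau^2)$, and put
\[
\hat s^2=\sum_k\hat I_k^2,\qquad
\hat I_k=\hat e_{k,10}-\hat e_{k,01}+\hat B'(\hat\tau^2)(\hat e_{k,20}+\hat e_{k,02}-2\hat e_{k,11}).
\]

\begin{theorem}
\label{th-mh}
Suppose that model \eqref{eq-model} holds with $\omega\in[0,1]$.
\begin{enumerate}
\item[(i)] Let $|\beta|\le M$ and $0\le\tau^2\le M$. There are constants $c,C>0$, depending only on $M$, such that for every $K\ge1$, all arm sizes with $n\ge2$, all positive weights and all real baselines,
\[
E\min\{1,\ |\hat\beta-\beta|+|\hat\tau^2-\tau^2|\}\le C\,(K_*^{-1/2}+e^{-cn}).
\]
\item[(ii)] Fix $\beta$ and $\tau>0$, and let the sizes, weights and baselines vary with $K$. Suppose that $K\to\infty$ and $n/\log K\to\infty$, and that $\max_kw_k/\min_kw_k$, $\max_kv_k/\min_kv_k$ and $1/\min_k(n_kv_k)$ remain bounded. Then
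\[
(\hat\beta-\beta)/\hat s\xrightarrow{d}N(0,1),\qquad \hat s=O_p(K^{-1/2}).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{th-mh} is proved in Appendix~\ref{ap-mh}. Under the conditions of part (ii), the interval $\hat\beta\pm z_{\alpha/2}\hat s$ has asymptotic coverage $1-\alpha$. These conditions allow the expected number of events in every study to stay bounded, so that a fixed proportion of the tables have zero cells.

\section{Minimax rate and the smallest sufficient study size}
\label{sec-minimax}
Theorem~\ref{th-id} shows that some error persists as $K\to\infty$, and Theorem~\ref{th-mh} shows that it is at most geometric in $n$. We now determine its order under the $0/1$ coding.

Let $\Theta\subset\mathbb R\times(0,\infty)$ be a compact rectangle with a nondegenerate range for $\beta$, and let $\Gamma$ be a nondegenerate compact interval. For $K$ studies with $n$ patients in each arm, the minimax error is
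\[
R(K,n)=\inf_{\tilde\beta}\ \sup_{\vartheta\in\Theta}\ \sup_{\gamma_1,\dots,\gamma_K\in\Gamma}E|\tilde\beta-\beta|,
\]
where the infimum is over all estimators, including randomized ones.

\begin{theorem}
\label{th-minimax}
Suppose that model \eqref{eq-model} holds with $\omega=0$. There are constants $c,C>0$, depending only on $\Theta$ and $\Gamma$, such that for all $K\ge1$ and $n\ge2$,
\[
c\left(K^{-1/2}+e^{-Cn^2\log n}\right)\le R(K,n)\le C\left(K^{-1/2}+e^{-cn^2\log n}\right).
\]
The lower bound holds even if $\tau^2$ is known, and the estimator that attains the upper bound estimates $\tau^2$ at the same rate.
\end{theorem}

Appendices~\ref{ap-upper} and~\ref{ap-lower} prove the two bounds. Because patients can be discarded at random, the upper bound extends to unequal arms of size at least $n$, and the lower bound extends to arms of size at most $n$.

Put $L_K=(\log K/\log\log K)^{1/2}$. If $n\sim\kappa L_K$, then $n^2\log n\sim(\kappa^2/2)\log K$. Theorem~\ref{th-minimax} therefore yields constants $0<\kappa_1<\kappa_2$ such that, as $K\to\infty$,
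\[
\sqrt K\,R(K,n)\to\infty\quad\text{if } n\le\kappa_1L_K,
\qquad
\sqrt K\,R(K,n)=O(1)\quad\text{if } n\ge\kappa_2L_K .
\]

The exponent reflects the fact that a table has $(n+1)^2$ possible values. The optimal estimator adds to a trimmed version of \eqref{eq-est} a correction that cancels of order $n^2$ derivatives of the bias with respect to the baseline. Each cancelled derivative gains a factor of order $1/n$. Cancelling a fixed number of such derivatives is the principle of higher-order orthogonalization \citep{bjw}. The main step here (Lemma~\ref{lem-approx}) shows that $d^2$ derivatives can be cancelled by a correction whose size is only $e^{O(d)}$ times that of the original bias. When $d$ is a small multiple of $n$, the geometric factor in \eqref{eq-thin} absorbs this cost, and the order of the sampling error is unchanged.

\section{Conclusion}
\label{sec-conclusion}
This study examined whether the bias caused by small studies can be removed in random-effects meta-analysis of odds ratios with unrestricted baselines. It cannot be removed exactly. It can be made geometrically small, at any event rate, by applying Mantel--Haenszel comparisons to thinned tables. Under the $0/1$ coding and the compactness assumptions of Section~\ref{sec-minimax}, the best possible exponent has order $n^2\log n$.

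The results have several limitations. The identities of Lemma~\ref{lem-identity} use the normality of the random effect and a known $\omega$. For $0<\omega<1$ we prove impossibility and a geometric upper bound, and the exact exponent remains open. The estimator of Theorem~\ref{th-minimax} is a theoretical construction with unoptimized constants, and \eqref{eq-est} is the version intended for use. We have not studied its efficiency or evaluated it by simulation. Its interval is justified as $K\to\infty$, and a calibration for few studies is a natural next step.

\appendix
\section*{Appendix}
Appendix~\ref{ap-calc} gives a formula and moment bounds for the thinned statistics, and Appendix~\ref{ap-proofs} proves the results of the main text. Throughout, $t=\tau^2$ and $\phi$ is the $N(0,t)$ density. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $K$ or $d$.

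\section{Calculation of the thinned statistics}
\label{ap-calc}
There are $y_{(a)}(n-y)_{(b)}$ ordered selections of $a$ events and $b$ non-events. Each is retained with probability $\lambda_1^a\lambda_0^b$. If $N$ further patients are retained, the selection contributes $1/(N+r)_{(r)}=\int_0^1x^{r-1}(1-x)^N\,dx$ to $U_{ab}$, where $r\in\{1,2\}$. Taking the expectation over $N$ gives
\[
h_{ab}(y;n,s)=y_{(a)}(n-y)_{(b)}\lambda_1^a\lambda_0^b\int_0^1x^{r-1}(1-\lambda_1x)^{y-a}(1-\lambda_0x)^{n-y-b}\,dx,
\]
with value zero if $y<a$ or $n-y<b$.

One of $\lambda_0,\lambda_1$ equals one and the other equals $\lambda=e^{-|s|}$. The $i$th derivative of the integral with respect to $\lambda$ vanishes if $i>n-r$. Otherwise its absolute value is at most
\[
(n-r)_{(i)}\int_0^1x^{r-1+i}(1-\lambda x)^{n-r-i}\,dx\le\frac{(r-1+i)!}{\lambda^{r+i}\,n_{(r)}} .
\]
Hence, for bounded $s$ on either side of zero,
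\begin{align}
\label{eq-envelope}
|\partial_s^ih_{ab}(y;n,s)|\le C\,U_{ab}(y;n),\qquad i=0,1,2 .
\end{align}

Next let $Y\sim\Bin(n,p)$, $Y^*\sim\Bin(n-r,p)$, $q=1-p$ and $m\in\{2,4\}$. Then
\[
E\,U_{ab}(Y;n)^m=p^aq^b\,E\,U_{ab}(a+Y^*;n)^{m-1}\le Cp^aq^b\{(p+1/n)^a(q+1/n)^b\}^{m-1}.
\]
The inequality uses $U_{ab}(y;n)\le2(y/n)^a(1-y/n)^b$, the nonpositive covariance of an increasing and a decreasing function of $Y^*$, and the bound $E(Y^*)^i\le C_i(1+np)^i$ with its analogue for non-events. In model \eqref{eq-model}, the ratios $p_{kz}/p(\gamma_k)$ and $(1-p_{kz})/q(\gamma_k)$ lie between $e^{-|\theta_k|}$ and $e^{|\theta_k|}$. Therefore, for bounded $\beta$, $t$ and $u$,
\begin{align}
\label{eq-moments}
E\{U_{ab}(Y_{k1};n_{k1})U_{ba}(Y_{k0};n_{k0})\}^m\le Cv_k^r(v_k+1/n_k)^{r(m-1)},\qquad
c\le\frac{\Sigma_{ab}(u)}{\sum_kw_kv_k^r}\le C .
\end{align}

\section{Proofs}
\label{ap-proofs}
For a table with $n$ patients per arm, let $\pi_\vartheta(\gamma)$ be the vector of probabilities of its $(n+1)^2$ possible values. We use the following consequence of the two-constants theorem \citep[Section~4.3]{ransford}. Let $\Omega\subset\mathbb C$ be a bounded domain, $I\subset\Omega$ a nondegenerate closed segment, and $L\subset\Omega$ compact. There is $\kappa\in(0,1)$ such that every bounded holomorphic function $g$ on $\Omega$ satisfies
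\begin{align}
\label{eq-two}
\sup_L|g|\le(\sup_I|g|)^\kappa(\sup_\Omega|g|)^{1-\kappa}.
\end{align}

\subsection{Proof of Theorem~\ref{th-id}}
\label{ap-id}
\begin{proof}
We show that the coordinates of $\pi_\vartheta$ are linearly independent functions of $\gamma$. The passage from this property to non-identification follows the idea of \citep{chamberlain}.

Let $\psi\ne0$ be a function of the table, and suppose that $\psi^T\pi_\vartheta(\gamma)=0$ for all $\gamma$. In terms of the odds $x_z=e^{\gamma+(z-\omega)\theta}$, the conditional expectation of $\psi$ given $\theta$ is a nonzero linear combination $Q(x_0,x_1)$ of the functions $(1+x_0)^{-m_0}(1+x_1)^{-m_1}$, $0\le m_0,m_1\le n$. Let $c_{il}$ be its Taylor coefficient of $x_0^ix_1^l$ at the origin. Every derivative of $Q$ is bounded on $[0,\infty)^2$, so the Taylor remainder after total degree $s$ has expectation $O(e^{(s+1)\gamma})$. Letting $\gamma\to-\infty$ gives, successively for $s=0,1,\dots$,
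\begin{align}
\label{eq-coef}
\sum_{l=0}^sc_{s-l,l}\,e^{\varphi_s(l)}=0,\qquad
\varphi_s(l)=\beta(l-\omega s)+\tfrac t2(l-\omega s)^2 .
\end{align}

By the binomial series, $|c_{il}|$ grows at most polynomially in $i+l$. Moreover, for fixed $i$, the sequence $(-1)^lc_{il}$ is a polynomial in $l$ for $l\ge1$, and the same holds with the indices interchanged. If $c_{il}=0$ whenever $l\ge1$, then \eqref{eq-coef} gives $c_{s0}=0$ for all $s$, which contradicts $Q\ne0$. Hence there is a least $i_0$ for which $(c_{i_0l})_{l\ge1}$ is not identically zero. Similarly, there is a least $l_0$ for which $(c_{il_0})_{i\ge1}$ is not identically zero. For large $s$, the sum in \eqref{eq-coef} thus runs over $l_0\le l\le s-i_0$, and its two extreme coefficients are bounded away from zero.

The two extreme exponents differ by
\[
\varphi_s(s-i_0)-\varphi_s(l_0)=(s-i_0-l_0)\left[\beta+\tfrac t2\{(1-2\omega)s-i_0+l_0\}\right].
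\]
By hypothesis, the bracket is bounded away from zero for large $s$. The larger exponent is at the upper end if $\omega<1/2$, at the lower end if $\omega>1/2$, and at one of the two ends if $\omega=1/2$. One step inward from the upper end lowers $\varphi_s$ by $t(1-\omega)s+O(1)$, and one step inward from the lower end lowers it by $t\omega s+O(1)$. By convexity of $\varphi_s$, the largest exponent exceeds all others by at least $cs$. Its term dominates the sum, which contradicts \eqref{eq-coef}.

The coordinates of $\pi_\vartheta$ are real analytic, because $p$ is bounded and holomorphic on $|\Im x|<2$. They are therefore linearly independent on the support of $G$, and the matrix $H_\vartheta=\int\pi_\vartheta\pi_\vartheta^T\,dG$ is invertible. By continuity, for $\vartheta'$ near $\vartheta$ the function
\[
g(\gamma)=\pi_{\vartheta'}(\gamma)^TH_{\vartheta'}^{-1}\int(\pi_\vartheta-\pi_{\vartheta'})\,dG
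\]
is defined and satisfies $|g|\le1/2$. The measure $dG'=(1+g)\,dG$ satisfies $\int\pi_{\vartheta'}\,dG'=\int\pi_\vartheta\,dG$. Summing the coordinates shows that $G'$ has mass one. Smaller tables are obtained by discarding patients at random, so their distributions also agree.

For the last assertion, take $G$ uniform on a bounded subinterval of $\Gamma$, an admissible $\beta$, and $\vartheta'=(\beta',t)$ with $\beta'\ne\beta$. By dominated convergence, an estimator that is consistent for every baseline sequence would converge to both $\beta$ and $\beta'$ under one distribution of the data. This is impossible.
\end{proof}

\subsection{Proof of Lemma~\ref{lem-identity}}
\label{ap-identity}
\begin{proof}
For $\theta\sim N(\beta,t)$ we have $E\{e^{j\theta}g(\theta)\}=e^{j\beta+j^2t/2}Eg(\theta+jt)$. This gives \eqref{eq-tilt}, and hence
\begin{align}
\label{eq-BD2}
B(u)=\beta+\Lambda_1(\delta/2)-\Lambda_1(-\delta/2),\qquad
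D(u)=\delta+\Lambda_2(\delta)+\Lambda_2(-\delta)-2\Lambda_2(0).
\end{align}
Direct differentiation gives
\begin{align*}
\partial_\theta\log f&=(1-\omega)(1-2p_1)-\omega(1-2p_0)\in[-1,1],\\
\partial_\theta^2\log f&=-2(1-\omega)^2p_1q_1-2\omega^2p_0q_0\in[-1/2,0].
\end{align*}
Thus $|\Lambda_1'|\le1/2$. Also $\partial_\theta^2f\le f$, so $\Lambda_2''\le1$.

For a lower bound on $\Lambda_2''$, note that $g_k(x)=f(\gamma_k,x)e^{x^2/4}$ is log-convex. With $m=\beta+s$ and $Z\sim N(0,1)$, completing the square yields
\[
e^{m^2/(4+2t)}E f(\gamma_k,\theta_k+s)=\sqrt{\frac2{2+t}}\;E\,g_k\!\left(\frac{2m}{2+t}+\sqrt{\frac{2t}{2+t}}\,Z\right).
\]
Sums and mixtures of log-convex functions are log-convex, so $\Lambda_2''\ge-1/(2+t)$. Substitution in \eqref{eq-BD2} proves \eqref{eq-BD}. For $0\le u<t$ we have $0<\delta\le t$, and therefore $D(u)\ge2\delta/(2+t)>0$, whereas $D(t)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-mh}}
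\label{ap-mh}
We first record a deterministic stability bound.

\begin{lemma}
\label{lem-stable}
Let $S_{ab}$ be any five functions, and put $\Delta=\max_{a,b}\sup_{0\le u\le t+1}|S_{ab}(u)/\Sigma_{ab}(u)-1|$. If $\Delta\le1/32$, the quantities defined by \eqref{eq-est} satisfy $|\hat\beta-\beta|+|\hat\tau^2-t|\le(28+6t)\Delta$.
\end{lemma}

\begin{proof}
Let $\hat B$ and $\hat D$ be $B$ and $D$ with $S$ in place of $\Sigma$. On $[0,t+1]$ we have $|\hat B-B|\le4\Delta$ and $|\hat D-D|\le8\Delta$. By \eqref{eq-BD}, $\hat D(u)>0$ for $0\le u<t-4(2+t)\Delta$, and $\hat D(t+16\Delta)\le0$. Hence $\hat\tau^2\le t+1/2$ and $|\hat\tau^2-t|\le(16+4t)\Delta$. Finally, $|\hat\beta-\beta|\le4\Delta+|\hat\tau^2-t|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-mh}]
(i) Conditional independence of the arms and \eqref{eq-thin} give $|ES_{ab}(u)/\Sigma_{ab}(u)-1|\le Ce^{-cn}$ on $[0,t+1]$. By \eqref{eq-envelope} and \eqref{eq-moments},
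\begin{align}
\label{eq-sup}
E\sup_{u\le t+1}|S_{ab}(u)-ES_{ab}(u)|
&\le\mathrm{sd}\{S_{ab}(0)\}+\int_0^{t+1}\mathrm{sd}\{S_{ab}'(u)\}\,du\\
&\le C\Big\{\sum_kw_k^2v_k^r(v_k+1/n_k)^r\Big\}^{1/2}.\nonumber
\end{align}
Hence $E\Delta\le C(K_*^{-1/2}+e^{-cn})$. By Lemma~\ref{lem-stable}, the truncated loss is at most $C\Delta$, whether or not $\Delta\le1/32$.

(ii) The assumptions give $K_*\ge cK$ and $\sqrt Ke^{-cn}\to0$. Thus $\Delta$ and $\hat\tau^2-t$ are $O_p(K^{-1/2})$. Since $t>0$, we have $\hat D(\hat\tau^2)=0$ with probability tending to one.

Put $e_{k,ab}(u)=w_kX_{k,ab}(u)/\Sigma_{ab}(t)$. By \eqref{eq-envelope} and \eqref{eq-moments}, these functions and their first two derivatives are bounded on $[0,t+1]$ by $Z_k/K$, where the $Z_k$ are independent and $EZ_k^4\le C$. The function $\{S_{ab}(u)-\Sigma_{ab}(u)\}/\Sigma_{ab}(t)$ is uniformly $o_p(1)$ and has second derivative uniformly $O_p(1)$. Its first derivative is therefore uniformly $o_p(1)$. By \eqref{eq-BD2}, $D'(t)=-1$. Taylor expansion now gives $\hat\tau^2-t=\hat D(t)+o_p(K^{-1/2})$ and
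\[
\hat\beta-\beta=\sum_kI_k+o_p(K^{-1/2}),\qquad
I_k=e_{k,10}-e_{k,01}+B'(t)(e_{k,20}+e_{k,02}-2e_{k,11}),
\]
where the $e_{k,ab}$ are evaluated at $t$.

Apply \eqref{eq-tilt} to study $k$ alone and to all studies. Up to a factor $1+O(e^{-cn})$, it shows that $Ee_{k,ab}$ depends on $(a,b)$ only through $r$. Hence $EI_k=O(e^{-cn}/K)$ for every $k$.

To bound the variance from below, use \eqref{eq-thin}, Gaussian integration by parts and \eqref{eq-tilt}:
\[
t^{-1}\sum_kE(e_{k,ab}V_k)=\partial_\beta\log\Sigma_{ab}(t)+o(1)=j+\Lambda_r'(0)+o(1).
\]
It follows that $\mathrm{Cov}(\sum_kI_k,\sum_kV_k)=t+o(1)$. By the Cauchy--Schwarz inequality, $s_K^2=\mathrm{Var}(\sum_kI_k)\ge\{t+o(1)\}/K$. On the other hand, $EI_k^4\le CK^{-4}$. Lyapunov's theorem gives $\sum_kI_k/s_K\xrightarrow{d}N(0,1)$, and Chebyshev's inequality gives $\sum_kI_k^2/s_K^2\to1$ in probability. Finally, $|\hat I_k-I_k|\le o_p(1)Z_k/K$ with a common $o_p(1)$ factor. Thus $\hat s/s_K\to1$ in probability, and $s_K^2\le C/K$.
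\end{proof}

\subsection{Proof of Theorem~\ref{th-minimax}: upper bound}
\label{ap-upper}
From now on $\omega=0$, both arms have size $n$, and $\eta=\gamma+\beta$. For a bounded function $g$ and an integer $l$,
\begin{align}
\label{eq-shift}
e^{l\eta}E\,g(\eta+V)=e^{-\eta^2/(2t)}\int g(x)\phi(x)\,e^{\eta(x+lt)/t}\,dx .
\end{align}
Thus multiplication by a power of the control odds acts, up to a constant, as a translation by $lt$. Combining of order $d$ translations with polynomials of degree of order $d$ gives the following result.

\begin{lemma}
\label{lem-approx}
There are an integer $C_0$ and a constant $C$, depending only on $\Theta$ and $\Gamma$, with the following property. Let $d$ be a sufficiently large integer with $A=C_0d\le n$, let $\vartheta\in\Theta$, and let $\rho$ be a bounded Borel function on $\mathbb R$. Then there are functions $g_l$ on $\{0,\dots,n\}$, for $|l|\le A$, such that
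\[
\sum_l\|g_l\|_\infty\le e^{Cd}\|\rho\|_\infty,\qquad
\sup_{\gamma\in\Gamma}\Big|E_{\vartheta,\gamma}\Big\{\rho(\gamma+\theta)-\sum_le^{l\gamma}g_l(Y_1)\Big\}\Big|\le(C/d)^{d^2}\|\rho\|_\infty .
\]
They can be chosen linear in $\rho$ and Borel in $\vartheta$.
\end{lemma}

\begin{proof}
For integers $l$ and $\nu\ge0$ with $2|l|+\nu\le A$, define
\[
\mathcal L_{l\nu}(P)=\int p(x)^{|l|+\nu}q(x)^{|l|}\phi(x)P(x+lt)\,dx .
\]
Steps 1 and 2 show that, for a suitable $C_0$, every real polynomial $P$ of degree less than $d^2$ satisfies
\begin{align}
\label{eq-observe}
\int|P|\phi\le e^{Cd}\max_{l,\nu}|\mathcal L_{l\nu}(P)| .
\end{align}

\emph{Step 1: localization.} Put $F(x)=P(x)e^{-x^2/(4t)}$ and normalize so that $\|F\|_2=1$. Then $\int|P|\phi\le C$ by the Cauchy--Schwarz inequality. The function $F$ lies in the span of the first $d^2$ Hermite functions of $x/\sqrt{2t}$. By the Hermite recurrences, multiplication by $x$ and differentiation map the span of the first $m$ such functions into that of the first $m+1$, with $L^2$ operator norm at most $C\sqrt m$. Hence
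\[
\|xF\|_2\le Cd,\qquad \|F^{(i)}\|_2\le\{C(d+\sqrt i)\}^i .
\]
The first bound places at least half of $\int F^2$ in an interval $|x|\le Cd$. That interval therefore contains a point $x^*$ with $|F(x^*)|\ge cd^{-1/2}$. The second bound, the inequality $\|g\|_\infty^2\le\|g\|_2\|g'\|_2$ and Taylor's series give
\[
|F(x)|\le\sum_{i\ge0}\frac{2^i}{i!}\{C(d+\sqrt{i+1})\}^{i+1}\le e^{Cd}\qquad(|\Im x|\le2).
\]

Write $x^*=x_0+lt$, where $l$ is an integer, $|l|\le Cd$ and $|x_0|\le t/2$. Set
\[
H(x)=F(x+lt)\,e^{lx/2-x^2/(4t)}\{p(x)q(x)\}^{|l|},
\]
so that $\mathcal L_{l\nu}(P)=(2\pi t)^{-1/2}e^{l^2t/4}\int Hp^\nu$. On $|\Im x|\le2$ we have $|p(x)q(x)|\le Ce^{-|\Re x|}$. Consequently,
\[
|H(x)|\le e^{Cd-(\Re x)^2/(4t)}\quad(|\Im x|\le2),\qquad |H(x_0)|\ge e^{-Cd}.
\]

\emph{Step 2: a moment of low order is not too small.} We use Stieltjes inversion on the logit scale. For $|\Im s|<4$, define
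\[
J(s)=\int_{\Im x=\Im s/2}H(x)\,p(x-s)\,dx .
\]
By Cauchy's theorem the contour can be held fixed locally in $s$, so $J$ is holomorphic. It satisfies $|J|\le e^{Cd}$. At both points $s=x_0\pm\ii\pi$ we have $p(x-s)=1/(1-e^{x_0-x})$. The only pole of this function between the two contours is $x_0$, with residue one. Thus
\[
|J(x_0+\ii\pi)-J(x_0-\ii\pi)|=2\pi|H(x_0)|\ge e^{-Cd}.
\]
Apply \eqref{eq-two} with $I=[0,\log2]$, and with a rectangle $\Omega$ and a compact set $L$ that contain all possible points $x_0\pm\ii\pi$ and depend only on $\Theta$. It gives $s\in I$ with $|J(s)|\ge e^{-C_1d}$. For this $s$,
\[
p(x-s)=\sum_{\nu\ge1}e^{-s}(1-e^{-s})^{\nu-1}p(x)^\nu\qquad(x\in\mathbb R).
\]
The coefficients sum to one, and those with $\nu>N$ sum to at most $2^{-N}$. Hence
\[
e^{-C_1d}\le\max_{\nu\le N}\Big|\int Hp^\nu\Big|+2^{-N}e^{Cd}.
\]
Take $N$ to be a sufficiently large multiple of $d$, and then choose $C_0$ so that $2|l|+N\le C_0d$. This proves \eqref{eq-observe}.

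\emph{Step 3: duality.} By \eqref{eq-observe} and the Hahn--Banach theorem, there are numbers $\xi_{l\nu}$ with $\sum|\xi_{l\nu}|\le e^{Cd}\|\rho\|_\infty$ and
\begin{align}
\label{eq-system}
\int\rho P\phi=\sum_{l,\nu}\xi_{l\nu}\mathcal L_{l\nu}(P)\qquad(\deg P<d^2).
\end{align}
Choose the solution of this linear system with the least Euclidean norm. It is linear in $\rho$ and Borel in $\vartheta$. There are $O(d^2)$ unknowns, so it obeys the same bound with a larger $C$. Put
\[
g_l(y)=e^{l\beta}\sum_\nu\xi_{l\nu}U_{|l|+\nu,|l|}(y;n),
\]
where an empty sum is zero. The first assertion follows.

The expectation in the second assertion equals
\[
\mathcal E(\eta)=E\rho(\eta+V)-\sum_{l,\nu}\xi_{l\nu}e^{l\eta}E\{(p^{|l|+\nu}q^{|l|})(\eta+V)\}.
\]
By \eqref{eq-shift}, $\mathcal E$ extends to an entire function with $|\mathcal E(\eta)|\le\exp\{Cd+A|\eta|+|\eta|^2/(2t)\}\|\rho\|_\infty$. By \eqref{eq-shift} and \eqref{eq-system}, it has a zero of order at least $d^2$ at the origin. The Schwarz lemma on $|\eta|\le d$ gives $|\mathcal E(\eta)|\le(|\eta|/d)^{d^2}e^{Cd^2}\|\rho\|_\infty$. Since $\gamma+\beta$ is bounded, the lemma follows.
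\end{proof}

\begin{proof}[Proof of the upper bound]
Because $\Theta$ is bounded, we may assume that $n$ is large. Let $\bar t$ be the largest variance in $\Theta$, and restrict $u$ to $[0,\bar t+1]$. Put $d=\lfloor\epsilon_0n\rfloor$ and $A=C_0d$, where the small constant $\epsilon_0$ is chosen below.

\emph{Step 1: trimming.} Define $m_{ab}(y)=U_{ba}(y;n)$ if $A\le y-b\le n-r-A$, and $m_{ab}(y)=0$ for all other integers $y$. Then
\[
Em_{ab}(Y_0)=p(\gamma)^bq(\gamma)^aW_r(\gamma),\qquad
W_r(\gamma)=P[A\le\Bin\{n-r,p(\gamma)\}\le n-r-A].
\]
For small $\epsilon_0$ and large $n$, we have $W_r\ge1/2$ on $\Gamma$. Let $\Sigma_{ab}$ be formed with the weights $W_r(\gamma_k)$, as Lemma~\ref{lem-identity} permits. Then $\Sigma_{ab}(u)\ge cK$.

\emph{Step 2: correction.} For each $(a,b)$ and $u$, consider the known function
\[
\rho(x)=p(x-ju)^aq(x-ju)^b-E\,h_{ab}(Y;n,-ju),\qquad Y\sim\Bin\{n,p(x)\}.
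\]
By \eqref{eq-thin}, $\|\rho\|_\infty\le e^{-2c_1n}$ for large $n$, where $c_1>0$ depends only on $\bar t$. For a trial value $\vartheta'\in\Theta$, let $g_l$ be given by Lemma~\ref{lem-approx} at $\vartheta'$, and put
\begin{align*}
\chi(y_0,y_1)&=\sum_{|l|\le A}m_{ab}(y_0-l)\binom n{y_0-l}\binom n{y_0}^{-1}g_l(y_1),\\
S_{ab}(u;\vartheta')&=\sum_k\{m_{ab}(Y_{k0})h_{ab}(Y_{k1};n,-ju)+\chi(Y_{k0},Y_{k1})\}.
\end{align*}
Each ratio of binomial coefficients is at most $n^{|l|}/|l|!\le(en/A)^A$. We can therefore fix $\epsilon_0$ so small that, for large $n$,
\begin{align}
\label{eq-small}
\|\chi\|_\infty\le e^{-c_1n},\qquad
\|\rho\|_\infty+\sum_le^{l\gamma}\|g_l\|_\infty\le e^{-c_1n}\quad(\gamma\in\Gamma).
\end{align}

\emph{Step 3: bias and sampling error.} Since $m_{ab}$ is supported on $[A,n-A]$, shifting the summation index gives
\[
E\left\{m_{ab}(Y_0-l)\binom n{Y_0-l}\binom n{Y_0}^{-1}\right\}=e^{l\gamma}Em_{ab}(Y_0).
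\]
Moreover, $Y_0$ is independent of $(\theta,Y_1)$. Thus, at the true parameter $\vartheta$,
\[
\Sigma_{ab}(u)-ES_{ab}(u;\vartheta')=\sum_kEm_{ab}(Y_{k0})\;E_{\vartheta,\gamma_k}\Big\{\rho(\gamma_k+\theta)-\sum_le^{l\gamma_k}g_l(Y_1)\Big\}.
\]
If the last expectation were taken under $\vartheta'$, Lemma~\ref{lem-approx} would bound it by $e^{-cn^2\log n}$. The total variation distance between the two normal distributions of $\theta$ is at most $C|\vartheta'-\vartheta|$. By \eqref{eq-small}, changing the distribution alters the expectation by at most $Ce^{-c_1n}|\vartheta'-\vartheta|$.

The terms $m_{ab}h_{ab}$ and their $u$-derivatives are bounded. As in \eqref{eq-sup}, the expected supremum over $u$ of their centered sum is $O(\sqrt K)$. Let $N_y$ count the studies whose table equals $y$. For all $u$ and $\vartheta'$, the centered sum of the terms $\chi$ is at most $e^{-c_1n}\sum_y|N_y-EN_y|$ in absolute value. The expectation of this bound is at most $e^{-c_1n}(n+1)^2\sqrt K$.

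Let $\Delta(\vartheta')$ be the quantity in Lemma~\ref{lem-stable} for the functions $S_{ab}(\cdot\,;\vartheta')$. We have shown that, simultaneously for all $\vartheta'\in\Theta$,
\[
\Delta(\vartheta')\le Z+Ce^{-cn^2\log n}+Ce^{-c_1n}|\vartheta'-\vartheta|,\qquad EZ\le CK^{-1/2},
\]
where $Z\ge0$ does not depend on $\vartheta'$.

\emph{Step 4: iteration.} Let $\mathcal M(\vartheta')$ be the estimator \eqref{eq-est} computed from $S_{ab}(\cdot\,;\vartheta')$ and projected onto $\Theta$. Lemma~\ref{lem-stable} and the boundedness of $\Theta$ give $|\mathcal M(\vartheta')-\vartheta|\le C\Delta(\vartheta')$. Hence, for large $n$,
\[
|\mathcal M(\vartheta')-\vartheta|\le C(Z+e^{-cn^2\log n})+e^{-c_1n/2}|\vartheta'-\vartheta| .
\]
Apply $\mathcal M$ a total of $n^2$ times, starting from any prespecified point of $\Theta$. The final error is at most $C(Z+e^{-cn^2\log n}+e^{-c_1n^3/2})$. Taking expectations proves the upper bound for both coordinates of $\vartheta$.
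\end{proof}

\subsection{Proof of Theorem~\ref{th-minimax}: lower bound}
\label{ap-lower}
Fix $\vartheta=(\beta,t)\in\Theta$ with $\beta$ in the interior of its range. The following lemma quantifies the linear independence proved in Appendix~\ref{ap-id}.

\begin{lemma}
\label{lem-lower}
For every $n\ge2$ and every real function $\psi$ of the table,
\[
\sup_{\gamma\in\Gamma}|\psi^T\pi_\vartheta(\gamma)|\ge e^{-Cn^2\log n}\|\psi\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\psi\ne0$. For $l=0,\dots,n$, write
\[
H_l(x)=e^{-l\beta}\binom nl\sum_{y=0}^n\psi(l,y)\binom nyp(x)^yq(x)^{n-y}=\sum_{\nu=0}^na_{l\nu}p(x)^\nu,
\]
and rescale $\psi$ so that $\max|a_{l\nu}|=1$. Since $\psi(l,y)=e^{l\beta}\binom nl^{-1}\sum_\nu a_{l\nu}U_{\nu0}(y;n)$, we have $\|\psi\|_\infty\le e^{Cn}$. Define
\[
F(x)=\sum_{l=0}^nH_l(x-lt)\phi(x-lt),\qquad T(\eta)=\int F(x)e^{\eta x/t}\,dx .
\]
By \eqref{eq-shift}, $\psi^T\pi_\vartheta(\gamma)=q(\gamma)^ne^{-\eta^2/(2t)}T(\eta)$. It suffices to prove that $\sup_{\Gamma+\beta}|T|\ge e^{-Cn^2\log n}$.

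\emph{Step 1: the terms of $F$ cannot cancel.} We show that $\mu=\sup_{\mathbb R}|F|\ge e^{-Cn}$, and we may assume that $\mu\le1$. Let $L$ be the circle of radius $\varrho=\min(t/4,1)$ about $\ii\pi$, and let
\[
\Omega=\{x:\ |\Re x|<t/2,\ -1<\Im x<2\pi,\ |x-\ii\pi|>\varrho/2\}.
\]
The translates of $\Omega$ by integer multiples of $t$ stay a fixed distance from the poles of $p$. Hence $|F(x+lt)|\le e^{Cn}$ on $\Omega$, uniformly in $l$. By \eqref{eq-two} with $I=[-t/4,t/4]$, we obtain $|F(x+lt)|\le e^{Cn}\mu^\kappa$ on $L$.

Inside $L$, the function $F(x+lt)/\phi(x)-H_l(x)$ is holomorphic, and $\zeta(x)=1/p(x)$ has a single, simple zero. Therefore, for $\nu\ge1$,
\[
|a_{l\nu}|=\left|\frac1{2\pi\ii}\oint_L\frac{F(x+lt)}{\phi(x)}\,\zeta(x)^{\nu-1}\zeta'(x)\,dx\right|\le e^{Cn}\mu^\kappa .
\]
It follows that $|\sum_la_{l0}\phi(x-lt)|\le e^{Cn}\mu^\kappa$ on $\mathbb R$. Evaluate this sum at $x=0,t,\dots,nt$. The resulting Toeplitz matrix has symbol $\sum_{l\in\mathbb Z}\phi(lt)e^{\ii l\xi}$, which is continuous and, by Poisson summation, strictly positive. Its eigenvalues are thus bounded below independently of $n$, and $|a_{l0}|\le e^{Cn}\mu^\kappa$. Since $\max|a_{l\nu}|=1$, we conclude that $\mu\ge e^{-Cn}$.

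\emph{Step 2: $T$ is not too small at some point of modulus $O(n)$.} Shifting the contour to $\Im x=\pm1$ gives $|T(\ii t\xi)|\le e^{Cn-|\xi|}$ for real $\xi$. Fourier inversion gives $2\pi\mu\le\int|T(\ii t\xi)|\,d\xi$. For a sufficiently large $C_1$, the range $|\xi|>C_1n$ contributes less than $\pi\mu$. Hence there is a point $\eta_0$ with $|\eta_0|\le Cn$ and $|T(\eta_0)|\ge e^{-Cn}$.

\emph{Step 3: interpolation.} Choose $R_0=Cn$ so that the disc $|\eta|\le R_0$ contains $\eta_0$ and $\Gamma+\beta$. The function $T$ is entire, and
\[
|T(\eta)|\le(n+1)^2e^{n|\eta|+|\eta|^2/(2t)}\le e^{Cn^2}\qquad(|\eta|=5R_0).
\]
Let $P$ be the polynomial that interpolates $T$ at $m+1$ equally spaced points spanning $\Gamma+\beta$. Hermite's remainder formula on $|\eta|=5R_0$ gives $|T(\eta_0)-P(\eta_0)|\le2^{-m}e^{Cn^2}$. Lagrange's formula gives
\[
|P(\eta_0)|\le\left(\frac{2R_0m}{|\Gamma|}\right)^m\sum_{i=0}^m\frac1{i!(m-i)!}\ \sup_{\Gamma+\beta}|T|
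\le\left(\frac{4eR_0}{|\Gamma|}\right)^m\sup_{\Gamma+\beta}|T|,
\]
where $|\Gamma|$ is the length of $\Gamma$. Take $m$ to be a multiple of $n^2$ so large that the remainder is at most $|T(\eta_0)|/2$. Then $\sup_{\Gamma+\beta}|T|\ge e^{-Cn}(Cn)^{-m}\ge e^{-Cn^2\log n}$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\epsilon_n=e^{-Cn^2\log n}$ be the factor in Lemma~\ref{lem-lower}. By that lemma and the separation theorem, the compact convex hull of $\{\pm\pi_\vartheta(\gamma):\gamma\in\Gamma\}$ contains $\epsilon_n$ times each coordinate vector. For each possible table $y$, there is thus a signed measure $Q_y$ on $\Gamma$, of total variation at most $1/\epsilon_n$, such that $\int\pi_\vartheta\,dQ_y$ is the $y$th coordinate vector. Put
\[
M_n=\sum_y|Q_y|(\Gamma)\le(n+1)^2/\epsilon_n,\qquad G'=M_n^{-1}\sum_y|Q_y| .
\]
Let $\vartheta'=(\beta',t)$ with $\beta'=\beta+c_0\epsilon_n/(n+1)^2$, where $c_0\le\sqrt t$ is a positive constant small enough that $\vartheta'\in\Theta$. The coordinates $b_y$ of $\int(\pi_{\vartheta'}-\pi_\vartheta)\,dG'$ are bounded by the total variation distance between $N(\beta,t)$ and $N(\beta',t)$. Hence $|b_y|\le|\beta'-\beta|/\sqrt t\le1/M_n$, and
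\[
G=G'+\sum_yb_yQ_y
\]
is a nonnegative measure with $\int\pi_\vartheta\,dG=\int\pi_{\vartheta'}\,dG'$. Summing the coordinates shows that $G$ has mass one. The data have the same distribution under $(\vartheta,G)$ and $(\vartheta',G')$ for every $K$. A supremum over baselines is at least an average over them, so
\[
R(K,n)\ge|\beta'-\beta|/2\ge c\,e^{-Cn^2\log n}.
\]

Finally, fix the baselines and compare $\beta$ with $\beta+cK^{-1/2}$. The tables are generated from $\theta_1,\dots,\theta_K$ by a mechanism that does not involve $\beta$. The Kullback--Leibler divergence between their two distributions is therefore at most $c^2/(2t)$. Le Cam's two-point bound gives $R(K,n)\ge c'K^{-1/2}$. Averaging the two lower bounds completes the proof.
\end{proof}

\end{document}
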